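\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{A Polynomial Lower Bound for One-Component\\ Sparse PCA on Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating manifold proximal gradient method (A-ManPG) of Chen, Ma, Xue and Zou finds an $\eps$-stationary point of sparse principal component analysis in $O(\eps^{-2})$ iterations, and it was tested on matrices with independent Gaussian entries. We show that polynomial dependence on $1/\eps$ is unavoidable even on such random data. We consider one component, a fixed ratio of the dimension $p$ to the sample size, and an $\ell_1$ weight proportional to $p^{-1/2}$. The task is to find an $\eps$-stationary point whose objective value is below an explicit level, which excludes trivial solutions. For small $\eps$, every randomized algorithm that sees the data through at most $\min\{p,1/\eps\}^c$ products with the sample covariance matrix fails with probability tending to one. The exponent $c>0$ depends on the model parameters and is not optimized. The result covers the elastic-net and SCoTLASS formulations. When the $\ell_1$ weight is below an explicit bound, $O(\eps^{-2})$ products suffice for the same task.
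\end{abstract}

\section{Introduction}

Sparse principal component analysis (Sparse PCA) looks for a direction of large variance that involves only some of the variables. Let $X\in\R^{n\times p}$ be a data matrix and $\Sigma=X^\top X$. For one component, the elastic-net formulation of Zou, Hastie and Tibshirani \cite{ZHT} is, up to an additive constant,
\begin{equation}\label{EN}
\min_{a,b\in\R^p}\ F_E(a,b):=-2a^\top\Sigma b+b^\top\Sigma b+\mu\|b\|^2+\mu_1\|b\|_1,\quad \text{s.t. }\|a\|=1.
\end{equation}
The penalized form of SCoTLASS \cite{JTU} is
\begin{equation}\label{SC}
\min_{b\in\R^p}\ F_S(b):=-b^\top\Sigma b+\mu_1\|b\|_1,\quad \text{s.t. }\|b\|=1.
\end{equation}
Chen, Ma, Xue and Zou \cite{CMXZ} introduced A-ManPG for a class of problems that contains \eqref{EN}, and proved that it reaches an $\eps$-stationary point in $O(\eps^{-2})$ iterations. Its predecessor ManPG \cite{CMSZ} has the same guarantee for \eqref{SC}.

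\textbf{Gaussian data} are the test problems for Sparse PCA in \cite{CMXZ}. The four methods compared there all take hundreds or thousands of iterations. A worst-case lower bound cannot tell us whether this is a defect of the methods, because a random instance may be much easier than a designed one. The $\ell_1$ term even gives a reason for optimism. It confines the solution to a subset of the coordinates, and the restricted problem might be well conditioned. One might therefore hope for a method that needs only $\mathrm{polylog}(p/\eps)$ matrix--vector products on Gaussian data.

\textbf{Our result} is that no such method exists. Let $p/n$ and $\mu$ be fixed, let $\mu_1$ be a fixed multiple of $p^{-1/2}$, and ask for an $\eps$-stationary point that is at least as good as an unpenalized eigenvector from the middle of the spectrum. For small $\eps$, this takes more than $\min\{p,1/\eps\}^c$ products with $\Sigma$ (Theorem \ref{thm:main}). The algorithm may be randomized and discontinuous, and it may compute without limit between products. In particular, accuracy $1/p$ costs a power of $p$. Thus passing from the worst case to Gaussian data may lower the exponent in the bound of \cite{CMXZ}, but it cannot turn the power into a logarithm. Our exponent $c$ is small and depends on the parameters. We do not claim that the exponent $2$ is optimal on these data.

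Section \ref{sec:existing} discusses earlier upper and lower bounds. Section \ref{sec:main} states the theorem, derives its consequence for A-ManPG and describes the argument. Section \ref{sec:test} compares our assumptions with the experiments of \cite{CMXZ}. The Appendix contains the proof of the lower bound.

\section{Existing Results}\label{sec:existing}

\subsection{Upper Bounds for Sparse PCA}

Besides A-ManPG, problem \eqref{EN} can be treated by alternating minimization \cite{ZHT}, by PALM \cite{BST} and by variable projection \cite{VP}. Methods for \eqref{SC} include ManPG, the Riemannian proximal gradient methods of Huang and Wei \cite{HW}, and proximal Newton methods \cite{RPN,RPNCG}. The last of these converge superlinearly near a nondegenerate solution. Local results of this kind concern one fixed instance. They do not bound the time needed to reach the region of fast convergence, or the number of inner iterations, as $p$ grows. Our lower bound counts both.

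\subsection{Lower Bounds}

Carmon et al.\ \cite{CDHS} proved that $\eps^{-2}$ is optimal for smooth nonconvex minimization. Hamaguchi, Marumo and Takeda \cite{HMT} recently obtained the same exponent for deterministic methods with a quadratic objective and a convex constraint. Both works design their hard instances.

For random matrices, query lower bounds are known for eigenvector and low-rank approximation problems without a penalty \cite{SER,BHSW,BN}. Those tasks are invariant under rotations, and in \cite{BN} this is used to reduce general algorithms to block Krylov methods, following Chewi et al.\ \cite{Chewi}. The $\ell_1$ term breaks the invariance, so polynomial approximation alone no longer describes what an algorithm can do.

The closest work is that of Huang and Sellke \cite{HS}. It addresses the prediction from physics that dynamics in a random landscape reach only marginally stable states \cite{MW}. They prove that low-degree algorithms do not find stable local optima of the Sherrington--Kirkpatrick model. For spherical spin glasses without external field, they prove that Langevin dynamics does not find strongly curved local optima in dimension-free time, and they ask about broader classes of algorithms. We borrow from their second result the idea of re-randomizing part of the algorithm's own randomness. Our landscape is different, so we do not answer their question. On our landscape, however, the conclusion covers all matrix--vector algorithms, lasts for polynomially many steps, and gives a power law for the residual. We are not aware of an earlier polynomial lower bound for stationarity in \eqref{EN} or \eqref{SC} on Gaussian data.

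Several tools in the proof are standard. Conditioning a Haar matrix on its previous uses comes from the analysis of message passing \cite{RSF,Fan}. The order in which we expose Krylov vectors is modeled on \cite{Chewi}. The curve in Lemma \ref{lem:curve} is a form of the subordination function for free convolution powers \cite{BB}, although we construct it directly.

\section{A Unified Lower Bound}\label{sec:main}

Fix $\mu,\tau>0$ and a rational $\gamma>0$. Throughout the paper $p=\gamma n\to\infty$, the entries of $X$ are independent $\mathcal N(0,1/n)$ variables, and
\[\mu_1=2\tau/\sqrt p.\]
With this scaling, the penalty and the variance have the same order on dense unit vectors. The nonzero eigenvalues of $\Sigma$ fill the interval $[d_-,d_+]$, where $d_\pm=(1\pm\sqrt\gamma)^2$, and its midpoint is $1+\gamma$. Put
\[L_E=\frac{(1+\gamma)^2}{1+\gamma+\mu},\qquad L_S=1+\gamma.\]
Without the $\ell_1$ term, an eigenvector with eigenvalue $1+\gamma$ gives the values $-L_E$ and $-L_S$. The letters $c,C$ denote positive constants that depend only on $(\gamma,\mu,\tau)$ and may change between occurrences.

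\begin{definition}\label{def:sol}
A feasible pair $(a,b)$ is $\eps$-stationary for \eqref{EN} if, for some $b'$ with $\|b'-b\|\le\eps$,
\[\|(I-aa^\top)\Sigma b\|\le\eps,\qquad \dist\Big(\Sigma(a-b)-\mu b,\ \tfrac{\tau}{\sqrt p}\,\partial\|b'\|_1\Big)\le\eps.\]
A unit vector $b$ is $\eps$-stationary for \eqref{SC} if $\dist(\Sigma b-\alpha b,\frac{\tau}{\sqrt p}\partial\|b'\|_1)\le\eps$ for some such $b'$ and some $\alpha\in\R$. An \emph{$\eps$-solution} is an $\eps$-stationary point with $F_E\le-L_E$, respectively $F_S\le-L_S$.
\end{definition}

This notion includes the stopping rule of \cite[Definition 3.2]{CMXZ}, up to a constant factor, when the step sizes do not depend on $p$. Indeed, put $g(b)=\mu\|b\|^2+\mu_1\|b\|_1$. A full A-ManPG step of size $t$ is
\begin{equation}\label{amanpg}
\begin{aligned}
D^a&=2t(I-aa^\top)\Sigma b, & a^+&=\frac{a+D^a}{\|a+D^a\|},\\
D^b&=\mathop{\rm argmin}_D\ \langle2\Sigma(b-a^+),D\rangle+\frac{\|D\|^2}{2t}+g(b+D),\quad & b^+&=b+D^b.
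\end{aligned}
\end{equation}
Take $b'=b+D^b$ and use $\|a^+-a\|\le\|D^a\|$, which also holds after backtracking. The optimality condition for $D^b$ shows that $(a,b)$ is $O(\|D^a\|+\|D^b\|)$-stationary, with a constant depending on $t$, $\mu$ and $\|\Sigma\|$. The same reasoning applies to the ManPG step for \eqref{SC},
\begin{equation}\label{manpg}
D^b=\mathop{\rm argmin}_{D\perp b}\ -\langle2\Sigma b,D\rangle+\frac{\|D\|^2}{2t}+\mu_1\|b+D\|_1,\qquad b^+=\frac{b+D^b}{\|b+D^b\|}.
\end{equation}

\begin{definition}
An algorithm with $k$ products is given the parameters, the eigenvalues of $\Sigma$ and independent randomness. It chooses $k$ vectors $q$ one after another, receives $\Sigma q$ for each, and then returns a point. Every choice is an arbitrary measurable function of the information available at that time.
\end{definition}

Products used for initialization, for line searches or inside an iterative subproblem solver all count towards $k$.

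\begin{theorem}\label{thm:main}
There are $c,\eps_0>0$, depending only on $(\gamma,\mu,\tau)$, with the following property. Let $\eps=\eps_p\in[0,\eps_0]$, with $1/0=\infty$. Any algorithm with at most $\min\{p,1/\eps\}^c$ products returns an $\eps$-solution of \eqref{EN} with probability tending to $0$ as $p\to\infty$. The same holds for \eqref{SC}.
\end{theorem}

\begin{proof}
See Appendices \ref{app:pre}--\ref{app:scalar}.
\end{proof}

\begin{remark}
Some condition on the objective value is necessary. If $\gamma>1$, gradient descent on $\|Xa\|^2$ from a random vector, followed by normalization, finds a unit vector with $\|\Sigma a\|\le\eps$ in $O(\log(1/\eps))$ products. Then $(a,0)$ is $\eps$-stationary for \eqref{EN}, but its loading vector is zero.
\end{remark}

\subsection{Consequence for A-ManPG}

The levels in Definition \ref{def:sol} are easy to reach when the penalty is moderate. Define
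\[\tau_E=d_+-\sqrt{L_E(d_++\mu)}>0,\qquad \tau_S=\sqrt\gamma.\]

\begin{proposition}\label{prop:upper}
Let $\tau<\tau_E$. Start \eqref{amanpg} from a suitable constant number of power iterations, and use a sufficiently small constant $t$. With probability $1-o(1)$, it finds an $\eps$-solution of \eqref{EN} within $C\eps^{-2}$ products for every $\eps\in(0,1)$. The same holds for \eqref{manpg} and \eqref{SC} if $\tau<\tau_S$.
\end{proposition}

\begin{proof}
We may assume $\|\Sigma\|\le d_++1$. Let $a_0$ be the normalized result of $j$ power iterations from a Gaussian vector. Then $d=a_0^\top\Sigma a_0$ converges in probability to a ratio of consecutive Marchenko--Pastur moments, and this ratio tends to $d_+$ as $j\to\infty$. For $b_0=\frac{d-\tau}{d+\mu}a_0$ with $d>\tau$, the inequality $\|a_0\|_1\le\sqrt p$ gives $F_E(a_0,b_0)\le-(d-\tau)^2/(d+\mu)$. Likewise $F_S(a_0)\le-d+2\tau$. So a constant $j$ reaches the required level.

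On $\{F_E\le0\}$ we have $\|b\|\le2\|\Sigma\|/\mu$, and hence $\|\Sigma b\|\le G$ for a constant $G$. If $2tG\le1$, then
\[(a^+)^\top\Sigma b=\frac{a^\top\Sigma b+\|D^a\|^2/(2t)}{\sqrt{1+\|D^a\|^2}}\ge a^\top\Sigma b+\Big(\frac1{2\sqrt2\,t}-\frac G2\Big)\|D^a\|^2.\]
By strong convexity of its subproblem, the $b$-step lowers $F_E$ by at least $(1/t-\|\Sigma\|)\|D^b\|^2$. Step \eqref{manpg} lowers $F_S$ by at least the same amount, since normalization shrinks the $\ell_1$ norm and changes the quadratic term by at most $\|\Sigma\|\|D^b\|^2$. For small $t$, each step therefore lowers the objective by at least its squared length, and no backtracking occurs. The objective is bounded below by $-C$, which proves the claim.
\end{proof}

\begin{corollary}
In the setting of Proposition \ref{prop:upper}, let $C\le k=k_p\le p^{c}$. With probability $1-o(1)$, each of the first $k$ iterations of A-ManPG has $\|D^a\|+\|D^b\|\ge k^{-C}$. In particular, the step lengths obey no bound of the form $p^{O(1)}(1-p^{-o(1)})^k$.
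\end{corollary}

\begin{proof}
Let $c'$ be the exponent in Theorem \ref{thm:main}, and take $c=c'/2$. Returning the iterate with the shortest step uses at most $k^2$ products. Apply the theorem with $\eps=k^{-2/c'}$.
\end{proof}

\subsection{A Common Form of the Two Problems}

For a constant $K$, let $\Phi$ be the set of polynomials
\[\phi(d)=(d-\alpha)h(d),\quad h(d)=h_0+h_1d,\qquad 1+\gamma\le\alpha\le K,\quad K^{-1}\le h_0\le K,\quad 0\le h_1\le K.\]
Let $\St_\tau=\{(x,\sigma)\in\R^2:\sigma\in\tau\,\partial|x|\}$. This curve consists of two rays and a segment, which meet at the two \emph{corners} $(0,\pm\tau)$.

\begin{lemma}\label{lem:common}
There is $K=K(\gamma,\mu,\tau)$ such that the following holds if $\|\Sigma\|\le d_++1$ and $\eps\le c$. For every $\eps$-solution of \eqref{EN} or \eqref{SC}, we have $K^{-1}\le\|b\|\le K$, and there is $\phi\in\Phi$ for which the $p$ coordinate pairs of $\sqrt p\,(b,\phi(\Sigma)b)$ have root mean square distance at most $K\eps$ from $\St_\tau$.
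\end{lemma}

\begin{proof}
For \eqref{EN}, the inequality $F_E\le-L_E$ gives $L_E/(2\|\Sigma\|)\le\|b\|\le2\|\Sigma\|/\mu$. Put $\nu=a^\top\Sigma b$. Taking the inner product of the second stationarity condition with $b$ gives
\[\nu=b^\top(\Sigma+\mu I)b+\tfrac\tau{\sqrt p}\|b\|_1+O(\eps),\qquad\text{so}\qquad F_E=-\nu+\tfrac\tau{\sqrt p}\|b\|_1+O(\eps).\]
Hence $\nu'=\max\{\nu,L_E\}$ equals $\nu+O(\eps)$, and the first condition gives $a=\Sigma b/\nu'+O(\eps)$. The second condition now yields the claim for $\phi(d)=d^2/\nu'-d-\mu$. Since $\phi(1+\gamma)\le0<\phi(\nu'+\mu)$, the positive root $\alpha$ lies in $[1+\gamma,\nu'+\mu]$. Also $h_0=\mu/\alpha$ and $h_1=1/\nu'$, so $\phi\in\Phi$.

For \eqref{SC}, the same inner product gives $\alpha=-F_S+\frac\tau{\sqrt p}\|b\|_1+O(\eps)$. Take $\phi(d)=d-\max\{\alpha,1+\gamma\}$.
\end{proof}

The proof of Theorem \ref{thm:main} follows one random coordinate through the run of the algorithm. This produces a scalar process driven by independent Gaussian variables (Appendix \ref{app:red}). We then study its fluctuations under two kinds of conditioning (Appendix \ref{app:scalar}).

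The first kind uses the symmetry $b\mapsto-b$ to create fluctuations of any prescribed size. They show that few coordinates lie near a corner of $\St_\tau$, and that the problem restricted to the support is nearly singular. The second kind conditions on the first $j$ answers. Because of the near singularity, the remaining fluctuation can hardly decrease once it is small. It also cannot drop too far in one query. Yet it must vanish after the last query, and this forces the number of queries to be large.

\section{The Gaussian Test Problems}\label{sec:test}

Table \ref{tab} converts the parameters used in \cite[Section 4.1]{CMXZ} to our scaling. The lower bound holds for every $\tau>0$. For the smaller $\ell_1$ weight in each row, the condition $\tau<\tau_E$ of the upper bound holds as well, except when $(n,p,\mu)=(1000,5000,1)$. The experiments themselves use six components and also center and rescale the data. Our theorem concerns their one-component counterpart without this preprocessing.

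\begin{table}[ht]
\centering
\caption{Parameters from \cite{CMXZ}, with $\tau=\mu_1\sqrt p/2$. The values of $\tau_E$ correspond to the listed values of $\mu$.}\label{tab}
\begin{tabular}{c|c|cc|cc}
\hline
$(n,p)$ & $\gamma$ & $\mu_1$ & $\tau$ & $\mu$ & $\tau_E$\\
\hline
$(100,1000)$ & 10 & 0.1, 0.2 & 1.58, 3.16 & 1, 10 & 3.73, 4.78\\
$(500,1000)$ & 2 & 0.1, 0.2 & 1.58, 3.16 & 1, 10 & 1.91, 2.52\\
$(500,5000)$ & 10 & 0.1, 0.2 & 3.54, 7.07 & 1, 10 & 3.73, 4.78\\
$(1000,5000)$ & 5 & 0.1, 0.2 & 3.54, 7.07 & 1, 10 & 2.79, 3.69\\
$(5000,500)$ & 0.1 & 0.01, 0.05 & 0.11, 0.56 & $10^{-6}$ & 0.35\\
$(5000,2000)$ & 0.4 & 0.01, 0.05 & 0.22, 1.12 & $10^{-6}$ & 0.73\\
$(8000,1000)$ & 0.125 & 0.01, 0.05 & 0.16, 0.79 & $10^{-6}$ & 0.40\\
$(8000,2000)$ & 0.25 & 0.01, 0.05 & 0.22, 1.12 & $10^{-6}$ & 0.57\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For one-component Sparse PCA on Gaussian data with a moderate penalty, and for $1/p\le\eps\le\eps_0$, the number of products needed for an $\eps$-solution lies between $\eps^{-c}$ and $C\eps^{-2}$. The polynomial form of the A-ManPG guarantee is therefore correct even on average. The true exponent remains open, as do the corresponding questions for several components and for sparse canonical correlation analysis.

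\appendix

\section{Preliminaries}\label{app:pre}

Below, $m\ge3$ is an integer, and $A\lesssim B$ means $A\le m^CB$. Since $m\ge3$, this notation absorbs constant factors.

\subsection{The Marchenko--Pastur Law}

Let $\lambda$ be the law with density $\sqrt{(d_+-d)(d-d_-)}/(2\pi\gamma d)$ on $[d_-,d_+]$ and an atom of mass $(1-1/\gamma)_+$ at $0$. For a scalar or vector function $f$ of $d$, write
\[\bar f=\int f\,d\lambda,\qquad f^\circ=f-\bar f,\qquad \|f\|^2=\int|f|^2d\lambda.\]
A bar always denotes this mean, and a star denotes conjugation. The first two moments of $\lambda$ are $1$ and $1+\gamma$. Hence every $\phi\in\Phi$ satisfies
\begin{equation}\label{mean}
\bar\phi=h_0(1-\alpha)+h_1(1+\gamma-\alpha)\le-\gamma/K.
\end{equation}
The orthonormal polynomials of $\lambda$ are $\pi_i(d)=(\mathsf U_i+\sqrt\gamma\,\mathsf U_{i-1})\big(\frac{d-1-\gamma}{2\sqrt\gamma}\big)$, where $\mathsf U_i$ is the Chebyshev polynomial of the second kind and $\mathsf U_{-1}=0$. For $i\le m$, we thus have $|\pi_i|,|\pi_i'|\lesssim1$ within distance $m^{-2}$ of $[d_-,d_+]$. When there is an atom, $|\pi_i(0)|=\gamma^{-i/2}\le1$.

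\begin{lemma}\label{lem:poly}
If $\phi\in\Phi$ has $\alpha\le d_+$, then $\|y\|\lesssim\|(\phi y)^\circ\|$ for every polynomial $y$ of degree at most $m-2$.
\end{lemma}

\begin{proof}
Expanding in the $\pi_i$ shows that $|(\phi y)^\circ|\lesssim\|(\phi y)^\circ\|$ on the support of $\lambda$, and that $|(\phi y)'|\lesssim\|(\phi y)^\circ\|$ on $[d_-,d_+]$. Since $\phi y$ vanishes at $\alpha\in[d_-,d_+]$, we get $|\phi(d)y(d)|\lesssim|d-\alpha|\,\|(\phi y)^\circ\|$ on the support. Finally, $|\phi(d)|\ge|d-\alpha|/K$.
\end{proof}

\begin{lemma}\label{lem:curve}
Let $\phi\in\Phi$ have $\alpha\le d_+-c_1$, where $c_1>0$ is a constant. There is a continuous curve $\theta=\theta(R)\in\mathbb C$, $R>0$, with $|\theta|=R$ and $\re\theta\ge0$, such that $U=\phi/(\phi-\theta)$ lies in $L^2(\lambda)$ and has the following properties.
\begin{itemize}
\item[(i)] The mean $\rho=\bar U$ lies in $(0,1)$ and is continuous in $R$. It tends to $1$ as $R\to0$ and to $0$ as $R\to\infty$.
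\item[(ii)] $\|U^\circ\|^2=\kappa\rho(1-\rho)$ for some $\kappa=\kappa(R)\in[0,1]$.
\item[(iii)] The number $\omega=\rho\theta/(1-\rho)$ satisfies $c\le|\omega|\le C$.
\item[(iv)] $|\phi-\theta|\ge c(1-\rho)^4$ on the support of $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0<\vartheta<\pi$, put
\[J(R,\vartheta)=\int\frac{\phi\,d\lambda}{\phi^2-2R\phi\cos\vartheta+R^2}.\]
This function is continuous. It is strictly decreasing in $\vartheta$, because the integrand is so wherever $\phi\ne0$.

We first show that $J(R,\pi/2)\le0$. For $d>0$ and $u=d-\alpha$,
\[\frac{\phi}{d(\phi^2+R^2)}=\frac{u}{d\,h(d)u^2+R^2d/h(d)}\le\frac{u}{\alpha h(\alpha)u^2+R^2\alpha/h(\alpha)},\]
since $d\,h(d)$ and $d/h(d)$ both increase with $d$. The right side is odd in $u$ and positive for $u>0$. The density of $\lambda$ multiplied by $d$ is a semicircle centered at $1+\gamma\le\alpha$, so its value at $\alpha+u$ is at most its value at $\alpha-u$ for $u>0$. The interval $[d_-,d_+]$ therefore makes a nonpositive contribution to $J(R,\pi/2)$. So does the atom, since $\phi(0)<0$.

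Define $\vartheta(R)=\inf\{\vartheta:J(R,\vartheta)\le0\}\in[0,\pi/2]$ and $\theta=Re^{\mathrm i\vartheta(R)}$. Continuity and strict monotonicity of $J$ make this curve continuous. Let $J_0=\int\phi|\phi-\theta|^{-2}d\lambda$. If $\vartheta(R)>0$, then $J_0=0$. If $\vartheta(R)=0$, the negative part of the integrand is bounded, and monotone convergence shows that the integral converges absolutely and that $J_0\le0$. In both cases $U\in L^2(\lambda)$, and $\theta^*J_0$ is real and nonpositive.

The identity $U=|U|^2-\theta^*\phi|\phi-\theta|^{-2}$ now shows that $\rho$ is real and $\rho\ge\|U\|^2$. Since $U$ is not constant, $\|U\|^2>\rho^2$. This proves $0<\rho<1$ and (ii). The functions $U$ are bounded in $L^2$, and hence uniformly integrable. The rest of (i) follows from almost everywhere convergence.

From $\|U\|^2\le\rho$ we also obtain
\begin{equation}\label{res}
R^2\int|\phi-\theta|^{-2}d\lambda=\|1-U\|^2\le1-\rho.
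\end{equation}
Because $1+\gamma\le\alpha\le d_+-c_1$, the law of $\phi$ under $\lambda$ has a Lipschitz density, bounded below, on a fixed neighborhood of $0$. Thus \eqref{res} gives $1-\rho\ge\frac14\lambda(|\phi|\le R)\ge c\min\{R,1\}$. For small $R$, it also forces $\theta$ to be nonreal. The Cauchy transform of a Lipschitz density is bounded near an interior point, so $1-\rho=R\,|\int(\phi-\theta)^{-1}d\lambda|\le CR$. Hence $1-\rho$ is comparable to $\min\{R,1\}$. Next, $\rho\ge\|U\|^2\ge c(1+R)^{-2}$, and $\rho=-\bar\phi/\theta+O(R^{-2})$ for large $R$. By \eqref{mean}, $\rho$ is comparable to $\min\{1,1/R\}$. This proves (iii).

Finally, suppose $|\phi(d_0)-\theta|\le s\le1$ for some $d_0\in[d_-,d_+]$. The interval $[d_0-s,d_0+s]$ has $\lambda$-measure at least $cs^{3/2}$, and $|\phi-\theta|\le Cs$ on it. By \eqref{res}, $s\ge cR^4\ge c(1-\rho)^4$. At the atom, $|\phi(0)-\theta|\ge|\phi(0)|\ge c$. This proves (iv).
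\end{proof}

\subsection{Two Gaussian Inequalities}

Neither of the next two lemmas assumes any independence.

\begin{lemma}\label{lem:gauss}
Let $g$ be standard Gaussian and let $E$ be an event with $\PP(E^c)\le\delta$. Then $\E[(s-g)^2\one_E]\ge1-\sqrt{3\delta}$ for every $s\in\R$. If $Y\in L^2$ is constant on $E$, then $(\E Yg)^2\le\sqrt{3\delta}\,\Var Y$.
\end{lemma}

\begin{proof}
We have $\E(s-g)^4\le3(1+s^2)^2$. By the Cauchy--Schwarz inequality, $\E[(s-g)^2\one_E]\ge(1+s^2)(1-\sqrt{3\delta})$, which gives the first claim. Hence $\E(t(Y-\E Y)-g)^2\ge1-\sqrt{3\delta}$ for all $t$. Minimizing over $t$ gives the second.
\end{proof}

\begin{lemma}\label{lem:corner}
Let $T\ge200$, let $P$ be a square integrable random point of $\St_T$, and let $r$ be its distance to the nearer corner. If both coordinates of $g\in\R^2$ are standard Gaussian, then
\[\E|P-\E P-g|^2\ge1+\tfrac1{10}\PP(r\le\tfrac1{10})-10^6\,\E\big[r^{-1}\one_{r>1/10}\big].\]
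\end{lemma}

\begin{proof}
If $\E|P-\E P|^2>16$, the left side exceeds $(4-\sqrt2)^2>1.1$. So we may assume that $\PP(|P-\E P|>s)\le16/s^2$ for all $s$. Let $t$ be the distance from $\E P$ to the nearer corner.

Suppose $t\ge32$. Taking $s=8$ gives $\E[r^{-1}\one_{r>1/10}]\ge3/(8t)$, and taking $s=t-1$ gives $\PP(r\le\frac1{10})\le1/t$. A point on one of the three pieces of $\St_T$ is at least as far from the other pieces as from the corners. The disc of radius $t/4$ about $\E P$ therefore meets at most one piece. So one coordinate of $P$ is constant outside an event of probability at most $256/t^2$. By Lemma \ref{lem:gauss}, the left side is at least $1-28/t$, which suffices.

Suppose $t<32$. If $\PP(\frac1{10}<r\le200)\ge10^{-3}$, the right side is negative. Otherwise the event $E=\{r\le\frac1{10},\ |P-\E P|\le160\}$ has $\PP(E^c)\le0.002$. On $E$, the point $P$ is within $\frac1{10}$ of one fixed corner, because $T\ge200$. Applying Lemma \ref{lem:gauss} to both coordinates, we find that the square root of the left side is at least $(2-2\sqrt{0.006})^{1/2}-0.1>1.2$.
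\end{proof}

\section{Reduction to a Scalar Process}\label{app:red}

\begin{definition}\label{def:model}
Let $\xi$ be uniform on $[0,1]$, and let $Z_{j,i}$, $1\le i,j\le m$, be standard Gaussian variables, all independent. Let $e_j$ be a real function of $\xi$ and $(Z_{l,i})_{l<j}$, and suppose that the variables $e_j$ and $Z_{j,i}$ together are orthonormal in $L^2$. For a vector $f=(f_1,\dots,f_m)$ of polynomials of degree at most $m$, put
\begin{equation}\label{I}
\I(f)=\sum_{j=1}^m\Big(\bar f_je_j+\sum_{i=1}^m\overline{f_j\pi_i}\,Z_{j,i}\Big).
\end{equation}
An \emph{$(m,\eps)$-process} consists of such variables, a polynomial $\phi\in\Phi$, and a nonrandom vector $y$ of real polynomials of degree at most $m-2$, such that
\[(2K)^{-1}\le\|y\|\le2K,\qquad \E\,\dist^2\big((\I(y),\I(\phi y)),\St_\tau\big)\le\eps^2.\]
\end{definition}

We use three published results. Put $\Delta=p^{-1/10}$. With probability $1-o(1)$, the empirical spectral law of $\Sigma$ is within $\Delta$ of $\lambda$ in Kolmogorov distance \cite{BMY}, and every nonzero eigenvalue is within $\Delta$ of $[d_-,d_+]$ \cite[Theorem II.13]{DS}. Also, the monotone coupling of a law on $\R$ with $\mathcal N(0,1)$ has mean squared difference at most twice the relative entropy of that law with respect to $\mathcal N(0,1)$ \cite{Tal}.

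\begin{proposition}\label{prop:red}
There is a constant $c_0>0$ with the following property. Let $\eps\le c$ and $m=k+3\le p^{c_0}$. Suppose that, along a sequence $p\to\infty$, an algorithm with $k$ products returns an $\eps$-solution with probability bounded away from zero. Then for large $p$ in this sequence there is an $(m,\eps')$-process with $\eps'\lesssim\eps+\Delta$.
\end{proposition}

\begin{proof}
We take $c_0$ so small that each error $m^C\Delta$ below tends to zero. Write $\Sigma=O^\top\Lambda O$, where $O$ is Haar distributed and independent of the diagonal matrix $\Lambda$. Fix the randomness of the algorithm, and fix a $\Lambda$ with the two spectral properties above, so that the success probability over $O$ is still bounded away from zero. Integration by parts gives, for $i,i'\le m$,
\begin{equation}\label{trace}
\|\pi_i(\Lambda)\|\lesssim1,\qquad \big|p^{-1}\mathrm{Tr}\,\pi_i(\Lambda)\pi_{i'}(\Lambda)-\one_{i=i'}\big|\lesssim\Delta.
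\end{equation}
In this proof $\R^p$ carries the inner product $u^\top v/p$.

\emph{Step 1: exposing $O$.} List the pairs $s=(j,i)$ with $j\ge1$, $i\ge0$ and $j+i\le m$ by increasing $j+i$, and then by increasing $j$. In this order, we construct orthonormal vectors $u_s$ together with $u_s'=Ou_s$. Treat the output $\sqrt p\,b$ as query number $m-2$, and append two zero queries.
\begin{itemize}
\item For $s=(j,0)$, choose a unit vector $u_s=:\mathbf e_j$, orthogonal to its predecessors, so that query $j$ lies in the span of $u_s$ and its predecessors.
\item For $s=(j,i)$ with $i\ge1$, obtain $u_s'$ by a Gram--Schmidt step from $\pi_i(\Lambda)u'_{(j,0)}$. Stop if this vector lies in the span of the earlier $u'$.
\end{itemize}
Until the construction stops, the $u_s$ and the vectors $\pi_i(\Sigma)\mathbf e_j$ have the same successive spans. The answer to query $j$ thus lies in the span of the vectors preceding $u_{(j+1,0)}$, and it can be computed from the pairs $(u_s,u_s')$ exposed by then. So at each step, one of $u_s,u_s'$ is determined by the past. By invariance of Haar measure, the other is conditionally uniform on the unit sphere orthogonal to its predecessors. We generate it by projecting and normalizing an independent vector $\Gamma_s\sim\mathcal N(0,I_p)$.

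There are at most $m^2$ steps. By Markov's inequality, with probability $1-o(1)$ every generated vector is within $\Delta$ of its $\Gamma_s$. By \eqref{trace} and Chebyshev's inequality, with probability $1-o(1)$ the Gram matrix of the vectors $\pi_i(\Lambda)\Gamma_{(j,0)}$ is within $m^C\Delta$ of the identity. On these events, the vectors $\pi_i(\Lambda)u'_{(j,0)}$ are orthonormal up to $m^C\Delta$. The construction then does not stop, and Gram--Schmidt changes each of them by at most $m^C\Delta$. Consequently
\begin{equation}\label{fresh}
\|\pi_i(\Sigma)\mathbf e_j-\Gamma_{(j,i)}\|\lesssim\Delta\qquad(i\ge1).
\end{equation}
Moreover $\sqrt p\,b=\sum_{j\le m-2}y_j(\Sigma)\mathbf e_j$ with $\deg y_j\le m-2-j$, and $\|y\|$ is $1+o(1)$ times the Euclidean length of $b$. The vectors $b$, $\Sigma b$ and $\Sigma^2b$ are functions of $\Gamma=(\Gamma_s)$.

\emph{Step 2: fixing the coefficients.} Apply Lemma \ref{lem:common}, and round $(y,\phi)$ to a $\Delta$-net of its range, with the same degree restrictions. The net has at most $(C/\Delta)^{m^2+3}\le p^{m^2}$ points. Hence there are a nonrandom pair $(y,\phi)$ and an event $\Omega'$, determined by $\Gamma$ and of probability at least $p^{-2m^2}$, on which the events of Step 1 and the following statement hold. If we substitute $\mathbf e_j$ and $\Gamma_{(j,i)}$ into \eqref{I}, then by \eqref{fresh} the coordinate pairs of $(\I(y),\I(\phi y))$ have root mean square distance $\lesssim\eps+\Delta$ from $\St_\tau$.

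\emph{Step 3: following one coordinate.} Condition on $\Omega'$, and let $\iota$ be an independent uniform coordinate. The conditioned law of $\Gamma$ has relative entropy at most $2m^2\log p$ with respect to the original law. For $s=(j,i)$ with $i\ge1$, let $Z_s$ be the image of $\Gamma_s(\iota)$ under the monotone map that sends its conditional law, given $\iota$ and the earlier vectors $\Gamma$, to $\mathcal N(0,1)$. Then $Z_s$ is standard Gaussian and independent of $\iota$ and those vectors. The chain rule for relative entropy, its superadditivity over coordinates, and the transport inequality give
\[\E(Z_s-\Gamma_s(\iota))^2\le4m^2(\log p)/p\le\Delta^2.\]
The variables $e_j=\mathbf e_j(\iota)$ are orthonormal. Since $\mathbf e_j\perp u_s$, we also have $|\E e_jZ_s|\le2\Delta$.

In our ordering, each $Z_s$ is independent of all earlier $e$'s and $Z$'s. We can therefore reproduce their joint law by generating each $e_j$ from its conditional quantile function and a fresh uniform variable. Encode these uniform variables in one variable $\xi$. Then $e_j$ is a function of $\xi$ and of variables $Z_{l,i}$ with $l<j$. Add the missing $Z_{j,i}$ independently. Finally, subtract from each $e_j$ its projection on the $Z_{l,i}$ with $l<j$, and apply Gram--Schmidt to $e_1,\dots,e_m$ in order. This changes each $e_j$ by $\lesssim\Delta$ in $L^2$ and gives the required process.
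\end{proof}

\section{Lower Bound for the Scalar Process}\label{app:scalar}

\begin{proposition}\label{prop:scalar}
Every $(m,\eps)$-process satisfies $\eps\ge m^{-C}$.
\end{proposition}

Fix such a process. We may assume that $\eps$ is positive and smaller than any given constant. For random variables, $\|\cdot\|$ denotes the $L^2$ norm.

Let $\varsigma$ be an independent uniform sign, and replace $e_j(\xi,Z)$ by $\varsigma e_j(\xi,\varsigma Z)$. In law, this multiplies $(e,Z)$ by $\varsigma$. Since $\St_\tau=-\St_\tau$, orthonormality and the error bound are preserved, and now $\E[e\mid\xi]=0$. Put $\hat x=\I(y)$ and $\hat\sigma=\I(\phi y)$. Let $(x,\sigma)$ be a measurably chosen nearest point of $\St_\tau$, so that $\|x-\hat x\|\le\eps$ and $\|\sigma-\hat\sigma\|\le\eps$. Define
\[\rho_0=\PP(x\ne0),\qquad \varrho=|x|+\tau-|\sigma|.\]
Thus $\varrho$ is the distance from $(x,\sigma)$ to the nearer corner.

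\subsection{Splittings}

For a $\sigma$-field $\G$, write $QY=Y-\E[Y\mid\G]$. We call $\G$ a \emph{splitting} with matrix $N$, where $0\preceq N\preceq I_m$, if
\begin{itemize}
\item $(Z,QZ)$ is jointly Gaussian and independent of $(\xi,\varsigma)$, and
\item $QZ$ is independent of $\G$, with $\E[QZ_{j,i}\,QZ_{l,i'}]=N_{jl}\one_{i=i'}$.
\end{itemize}
Put $N'=\E[Qe\,(Qe)^\top]$. Write $|z|_N^2=z^*Nz$ and $\|f\|_N^2=\int|f|_N^2d\lambda$. The conditional expectation of $QZ$ given $(Z,\xi,\varsigma)$ is linear in $Z$, and $e$ is orthogonal to $Z$. So $Qe$ is orthogonal to $QZ$, and
\begin{equation}\label{iso}
\|Q\I(f)\|^2=|\bar f|_{N'}^2+\|f^\circ\|_N^2
\end{equation}
for real or complex $f$. We associate three numbers with a splitting,
\[v=\|y\|_N,\qquad A_x=\|y^\circ\|_N,\qquad A_\sigma=\|(\phi y)^\circ\|_N,\]
and call $v$ its \emph{size}. When $A_x$ and $A_\sigma$ are nonzero, $g_x=Q\I(y^\circ)/A_x$ and $g_\sigma=Q\I((\phi y)^\circ)/A_\sigma$ are standard Gaussian and independent of $\G$, and
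\begin{equation}\label{corr}
|\E[Qx\,g_x]-A_x|\le\eps,\qquad |\E[Q\sigma\,g_\sigma]-A_\sigma|\le\eps.
\end{equation}
Because $\St_\tau$ is a monotone curve,
\begin{equation}\label{mono}
\E[Qx\,Q\sigma]\ge0.
\end{equation}
If $N'\preceq N$, then \eqref{iso} gives $\|Qx\|,\|Q\sigma\|\le C(v+\eps)$.

We use two families of splittings. For $0\le j\le m$, the \emph{tail} splitting $\G_j$ is generated by $\xi$, $\varsigma$ and $(Z_{l,i})_{l\le j}$. Its matrix $N_j$ is the projection onto the coordinates $l>j$. Since $e_1,\dots,e_{j+1}$ are $\G_j$-measurable,
\begin{equation}\label{tail}
N_j'\preceq N_{j+1}\qquad(j<m).
\end{equation}
The sizes $v_j$ decrease from $v_0=\|y\|$ to $v_m=0$. The second family consists of \emph{balanced} splittings, which are those with $N'=N$.

\begin{lemma}\label{lem:bal}
There is a balanced splitting of every size $v\in[0,\|y\|]$.
\end{lemma}

\begin{proof}
Given $t\in[0,1]$ and $0\preceq N\preceq I$, write each column $Z_{\cdot,i}$ as $(I-N)^{1/2}W_i+N^{1/2}W_i'$, with independent standard Gaussian vectors $W_i,W_i'$. Let $\G$ be generated by $\xi$, by all $W_i$, and by a copy of $\varsigma$ that is erased independently with probability $t$. This is a splitting with matrix $N$. Denote its matrix $N'$ by $\Psi_t(N)$, so that $0\preceq\Psi_t(N)\preceq I$.

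We have $I-\Psi_t(N)=\E[e^{(1)}e^{(2)\top}]$ for two copies that are conditionally independent given $\G$. Their Gaussian columns have cross-covariance $I-N$. The marginal law of each copy does not depend on $(t,N)$. Approximating $e$ in $L^2$ by bounded continuous functions therefore shows that $\Psi$ is jointly continuous.

Since $e_j$ depends only on rows $l<j$ of $Z$, the leading $j\times j$ block of $\Psi_t(N)$ depends on $N$ only through its leading $(j-1)\times(j-1)$ block. So the $m$-fold iterate of $\Psi_t$ is a constant map. Its value $N(t)$ is the unique fixed point of $\Psi_t$ and is continuous in $t$. We have $\Psi_0(0)=0$, and $\Psi_1(I)=I$ because $\E[e\mid\xi]=0$. Apply the intermediate value theorem to $\|y\|_{N(t)}$.
\end{proof}

\begin{lemma}\label{lem:basic}
A balanced splitting of size $v\ge C\eps$ has $A_x\ge cv$. Moreover, $\rho_0\ge c$ and $\alpha\le d_+-c$.
\end{lemma}

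\begin{proof}
By \eqref{mono}, the polarized form of \eqref{iso}, and \eqref{mean},
\[-C\eps v\le\E[Q\hat x\,Q\hat\sigma]=\int\phi\,|y|_N^2d\lambda\le\bar\phi\,|\bar y|_N^2+CvA_x\le-cv^2+CvA_x.\]
This proves the first claim. For $v=\|y\|$, it gives $\E[xg_x]\ge c$. Since $\E[xg_x]\le s\,\E|x|+\|x\|\,\|g_x\one_{|g_x|>s}\|$, choosing a large constant $s$ yields $\E|x|\ge c$. Hence $\rho_0\ge(\E|x|)^2/\|x\|^2\ge c$. Finally,
\[c\le\tau\E|x|=\E[x\sigma]\le\int\phi|y|^2d\lambda+C\eps\le\max\{\phi(d_+),0\}\|y\|^2+C\eps.\]
So $\phi(d_+)\ge c$, which implies $\alpha\le d_+-c$.
\end{proof}

Lemmas \ref{lem:poly} and \ref{lem:curve} are now available. Applying the former to the entries of $N^{1/2}y$ gives $v\lesssim A_\sigma$ for every splitting.

\subsection{The Main Inequality}

For a point $\theta$ on the curve of Lemma \ref{lem:curve}, with its numbers $\rho,\kappa,\omega$, define
\[z=(\phi-\theta)y,\qquad S(N)=\frac{\rho}{1-\rho}\|z^\circ\|_N^2.\]
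The function $S$ is linear in $N$ and nonnegative on positive semidefinite matrices.

\begin{lemma}\label{lem:master}
For every point of the curve and every splitting with $N'\preceq N$,
\[\Big(\|Q\sigma\|^2-\frac{A_\sigma^2}{1-\rho}\Big)+|\omega|^2\Big(\|Qx\|^2-\frac{A_x^2}{\rho}\Big)+S(N-N')+(1-\kappa)S(N')\le C\eps(v+\eps).\]
\end{lemma}

\begin{proof}
Put $f=(\phi+\omega)y$. When we expand the squares, the cross terms cancel because $\omega=\rho\theta/(1-\rho)$, and we obtain
\[\|f^\circ\|_N^2+S(N)=\frac{A_\sigma^2}{1-\rho}+\frac{|\omega|^2A_x^2}{\rho}.\]
Since $\phi y=Uz$, we have $(1-\rho)\bar f=\overline{\phi y}-\rho\bar z=\int U^\circ z^\circ d\lambda$. The Cauchy--Schwarz inequality and Lemma \ref{lem:curve}(ii) give $|\bar f|_{N'}^2\le\kappa S(N')$. By \eqref{iso},
\[\|Q(\hat\sigma+\omega\hat x)\|^2\le\frac{A_\sigma^2}{1-\rho}+\frac{|\omega|^2A_x^2}{\rho}-S(N)+\kappa S(N').\]
Removing the hats costs at most $C\eps(v+\eps)$, because $|\omega|\le C$. Finally, $\|Q(\sigma+\omega x)\|^2\ge\|Q\sigma\|^2+|\omega|^2\|Qx\|^2$ by \eqref{mono} and $\re\omega\ge0$.
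\end{proof}

An algorithm could try to keep many coordinates on the boundary between zero and nonzero. The next lemma rules this out.

\begin{lemma}\label{lem:anti}
There is a constant $\beta\in(0,1]$ such that $\PP(\varrho\le u)\le C(u^\beta+\eps/u)$ for all $u>0$.
\end{lemma}

\begin{proof}
Take a balanced splitting of size $v\in[C\eps,c]$. Both $A_x$ and $A_\sigma$ are positive. By Lemma \ref{lem:curve}(i) and (iii), some point of the curve satisfies $\rho A_\sigma=(1-\rho)|\omega|A_x$. Put $\ell=A_\sigma+|\omega|A_x$. Then $cv\le\ell\le Cv$ by Lemma \ref{lem:basic}, and $A_\sigma^2/(1-\rho)+|\omega|^2A_x^2/\rho=\ell^2$.

Let $P=(|\omega|x,\sigma)/\ell\in\St_{\tau/\ell}$ and $g=(g_x,g_\sigma)$. Lemma \ref{lem:master} gives $\E|QP|^2\le1+C\eps/v$, and \eqref{corr} gives $\E\langle QP,g\rangle\ge1-C\eps/v$. Therefore
\[\E|QP-g|^2\le1+C\eps/v.\]
Since $v$ is small, $\tau/\ell\ge200$. Applying Lemma \ref{lem:corner} conditionally on $\G$ and averaging gives
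\[\tfrac1{10}\PP(r\le\tfrac1{10})\le10^6\,\E[r^{-1}\one_{r>1/10}]+C\eps/v.\]
Here $\varrho/(C_1v)\le r\le C_1\varrho/v$ for a constant $C_1$. Put $u=v/(10C_1)$ and $V(u)=\E[(u/\varrho)\one_{\varrho>u}]$. We have shown that
\[\PP(\varrho\le u)\le C_2\big(V(u)+\eps/u\big)\qquad\text{for all }u\in[C\eps,c_2].\]
Let $M(u)=\E\min\{1,u/\varrho\}=\PP(\varrho\le u)+V(u)$. In the same range,
\[M(u/2)\le M(u)-\tfrac12V(u)\le2^{-\beta}M(u)+\eps/u,\qquad 2^{-\beta}:=1-\frac1{2C_2+2}.\]
Iterating from $u=c_2$ gives $M(u)\le C(u^\beta+\eps/u)$ in this range, since the error terms form a geometric series and $M$ is monotone. Outside the range, the claim is trivial.
\end{proof}

Put $\eta=\eps^{\beta/8}$. For a small splitting, $\G$ nearly determines whether $x$ vanishes, and this limits $A_x$ and $A_\sigma$.

\begin{lemma}\label{lem:frozen}
Every splitting with $N'\preceq N$ and $v\le\sqrt\eps$ satisfies
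\[A_x^2\le\rho_0\|Qx\|^2+C\eps\eta,\qquad A_\sigma^2\le(1-\rho_0)\|Q\sigma\|^2+C\eps\eta.\]
\end{lemma}

\begin{proof}
Let $u=\eps^{1/4}$, $B=\{\varrho\le u\}\cup\{|Qx|\ge u/2\}$ and $H=\{|\E[x\mid\G]|>u/2\}$. Lemma \ref{lem:anti} and $\|Qx\|\le C\sqrt\eps$ give $\PP(B)\le C\eta^2$. Outside $B$, either $x=0$ or $|x|>u$. Hence $x=0$ on $H^c\setminus B$, while on $H\setminus B$ we have $x\ne0$ and $\sigma=\tau\,\mathrm{sign}\,\E[x\mid\G]$. In particular, $|\PP(H)-\rho_0|\le C\eta^2$.

We may assume $A_x>0$. Lemma \ref{lem:gauss}, applied conditionally on $\G$, yields
\[\E[Qx\,g_x\mid\G]^2\le\Var(x\mid\G)\Big(\one_H+\sqrt{3\PP(B\mid\G)}\Big).\]
By the Cauchy--Schwarz and Jensen inequalities, $\E[Qx\,g_x]^2\le\|Qx\|^2(\rho_0+C\eta)$. Together with \eqref{corr}, this proves the first inequality. The second follows in the same way, with $H$ and $H^c$ exchanged.
\end{proof}

\begin{lemma}\label{lem:jump}
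The sizes of the tail splittings satisfy $v_{j-1}\lesssim v_j+\eps$ for $1\le j\le m$.
\end{lemma}

\begin{proof}
By \eqref{I}, $\sigma=Y_1+Y_2+Y_3$, where $Y_1$ is $\G_{j-1}$-measurable, $Y_2$ is a Gaussian variable independent of $\G_{j-1}$ with standard deviation $s=\|(\phi y_j)^\circ\|$, and $\|Y_3\|\le C(v_j+\eps)$. Since $\PP(|\sigma|=\tau)\ge\rho_0\ge c$, Chebyshev's inequality shows that $Y_1+Y_2$ lies within $C(v_j+\eps)$ of $\{-\tau,\tau\}$ with probability at least $c/2$. If $s>0$, its density is at most $1/s$. Hence $s\le C(v_j+\eps)$. Lemma \ref{lem:poly} gives $\|y_j\|\lesssim s$, and $v_{j-1}^2=v_j^2+\|y_j\|^2$.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Proposition \ref{prop:scalar}]
Suppose that $\eta\le m^{-C_3}$ for a large constant $C_3$. We derive a contradiction. None of the implicit exponents below depends on $C_3$.

\emph{Step 1: choosing $\theta$.} For a balanced splitting of size $\sqrt\eps$, Lemma \ref{lem:frozen} gives $\eps\lesssim A_\sigma^2\le C(1-\rho_0+\eta)\eps$. Hence $1-\rho_0\gtrsim1$. Fix a point of the curve with $\rho=\rho_0$, and put $\chi=\sqrt{(1-\rho)/\rho}$. Then $1/\rho$, $1/(1-\rho)$, $\chi^{\pm1}$ and, on the support of $\lambda$, $1/|\phi-\theta|$ are all $\lesssim1$.

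Consider any splitting with $N'\preceq N$ and $v\le\sqrt\eps$. By Lemma \ref{lem:frozen}, the first two terms in Lemma \ref{lem:master} are at least $-m^C\eps\eta$. The other two are nonnegative. So all four are $\lesssim\eps\eta$ in absolute value. Using $\|Qx\|^2=|\bar y|_{N'}^2+A_x^2+O(\eps^{3/2})$, we obtain
\begin{align}
S(N-N')+(1-\kappa)S(N')&\lesssim\eps\eta,\label{k1}\\
\big|\,|\bar y|_{N'}^2-\chi^2A_x^2\,\big|&\lesssim\eps\eta.\label{k2}
\end{align}
Next, write $y=\tilde y+z^\circ/(\phi-\theta)$, where $\tilde y=\bar z/(\phi-\theta)=-(1-U)\bar z/\theta$. The mean of $\tilde y$ has $N$-norm $(1-\rho)|\bar z/\theta|_N$, and $\chi\|\tilde y^\circ\|_N=\sqrt\kappa\,(1-\rho)|\bar z/\theta|_N$. Since $\|y-\tilde y\|_N\lesssim S(N)^{1/2}$, it follows that
\begin{equation}\label{k3}
\big|\chi A_x-\sqrt\kappa\,|\bar y|_N\big|\lesssim S(N)^{1/2}.
\end{equation}

\emph{Step 2: $\kappa$ is close to one.} Take again a balanced splitting of size $\sqrt\eps$. From $\eps=|\bar y|_N^2+A_x^2$ and \eqref{k2}, we get $|\bar y|_N\gtrsim\sqrt\eps$ and $\big||\bar y|_N-\chi A_x\big|\lesssim\sqrt{\eps\eta}$. Then \eqref{k3} gives
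\[(1-\kappa)\sqrt\eps\lesssim\sqrt{\eps\eta}+S(N)^{1/2}.\]
Multiplying by $\sqrt{1-\kappa}$ and using \eqref{k1}, we find
\begin{equation}\label{k4}
1-\kappa\lesssim\eta^{1/3}.
\end{equation}

\emph{Step 3: the tail.} Let $j\ge1$ be the first index with $v_j\le\sqrt\eps$. For $j\le l<m$, \eqref{tail} and \eqref{k1} give $S(N_l-N_{l+1})\lesssim\eps\eta$. Since $N_m=0$, summation gives $S(N_l)\lesssim\eps\eta$. By \eqref{tail}, \eqref{k2} and \eqref{k3},
\[|\bar y|_{N_{l+1}}^2\ge|\bar y|_{N_l'}^2\ge\kappa|\bar y|_{N_l}^2-m^C\eps\sqrt\eta.\]
With \eqref{k4}, this shows that $|\bar y|_{N_l}^2-|\bar y|_{N_{l+1}}^2\lesssim\eps\eta^{1/3}$. Summing again gives $|\bar y|_{N_j}^2\lesssim\eps\eta^{1/3}$, and then \eqref{k3} gives $v_j^2\lesssim\eps\eta^{1/3}$. The last bound is also true if $j=m$. By Lemma \ref{lem:jump},
\[\sqrt\eps<v_{j-1}\lesssim\sqrt\eps\,\eta^{1/6}+\eps\le2\sqrt\eps\,\eta^{1/6}.\]
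Hence $\eta\gtrsim1$, which is a contradiction when $C_3$ is large. Therefore $\eps\ge m^{-8C_3/\beta}$.
\end{proof}

It remains to combine the two propositions.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $P=\min\{p,1/\eps\}$ and let $c\le c_0/2$. If $k\le P^c$, then $m=k+3\le4P^c\le p^{c_0}$ for large $p$. Suppose that the success probability does not tend to zero. Propositions \ref{prop:red} and \ref{prop:scalar} give $1\lesssim\eps+p^{-1/10}\le2P^{-1/10}$ for infinitely many $p$. Thus $P\le m^{C_4}\le(4P^c)^{C_4}$ for a constant $C_4$ that does not depend on $c$. If also $c\le1/(2C_4)$, then $P\le16^{C_4}$. This is false for large $p$ when $\eps_0<16^{-C_4}$.
\end{proof}

\end{document}
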